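# Approximating multicriteria shortest hyperpaths: weighted sums are optimal unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multicriteria shortest hyperpath problem asks for a hyperpath that meets a budget on each of $d$ criteria. We determine which constant approximation factors are achievable in acyclic hypergraphs, for every fixed $d$ and every combination of value (expected cost) and distance (worst-case cost) weighting functions. Assuming P ≠ NP, factors $\alpha_1,\dots,\alpha_d$ can be guaranteed in polynomial time if and only if all criteria share one weighting function and $\sum_j 1/\alpha_j\le 1$. These are the factors delivered by a single shortest hyperpath computation for a weighted sum.

Except when all criteria share one value function, the hardness persists if the solution may use any fixed number of memory states. The same threshold holds for expected costs, and for maximum costs, in stochastic time-dependent networks consisting of a two-lane road. It also holds when all criteria use the same nested law-invariant coherent risk measure.

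*Keywords:* Directed hypergraphs, Multicriteria shortest hyperpaths, Stochastic time-dependent networks, Hardness of approximation.

## 1 Introduction

Hyperpaths in directed hypergraphs model plans in which one decision may have several outcomes; see Gallo, Longo, Pallottino, and Nguyen [11]. Pretolani [19] showed that time-adaptive routing strategies in a stochastic time-dependent network are hyperpaths in an acyclic hypergraph. The same is true of deterministic Markov policies in a finite-horizon Markov decision process. The expected cost of a plan is given by a *value* weighting function and its worst-case cost by the *distance* function. Either can be minimized in linear time.

Applications often involve side constraints or several criteria. These are the two motivations of Nielsen, Pretolani, and Andersen [17], who use reoptimization to rank hyperpaths in linear time per hyperpath. In the bicriterion method of Nielsen, Andersen, and Pretolani [16], a first phase minimizes weighted sums and a second phase uses ranking to look for better compromises. Fast ranking leaves open how good a compromise can be found in polynomial time, by this or any other method.

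For ordinary paths and a fixed number of criteria there are fully polynomial approximation schemes, see Warburton [24] and Papadimitriou and Yannakakis [18]. McMahan [15] gave such a scheme for deterministic history-dependent policies under one constraint. Weighted sums give much weaker guarantees, such as $(1+1/\gamma,1+\gamma)$ for two criteria or a factor $d$ for $d$ criteria; see Marathe et al. [14], Glaßer et al. [13] and Bazgan et al. [3].

For deterministic memoryless policies, exact optimization is known to be NP-hard (Feinberg [10], Chatterjee, Majumdar, and Henzinger [5], Delgrange et al. [7]). Exact hardness is also known for combinations of expected and worst-case cost (Bruyère et al. [4]) and for several probability models (Steimle, Kaufman, and Denton [22]). Gan and Mandal [12] obtain a constant hardness gap with an unbounded number of constraints. For confluent flows, where only the starting node is random, the best factor for $d$ sinks is of order $\log d$ (Chen et al. [6]). None of these results determines the approximability of the hyperpath problem, even for two criteria.

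In this paper we determine it for all fixed numbers of criteria and all constant factors, assuming P ≠ NP. If the criteria share a weighting function, no polynomial algorithm improves on the weighted-sum guarantee at any point of its trade-off surface. In particular, the best common factor is exactly $d$. If they do not share one, as with expected and worst-case cost, no constant factors are achievable. Thus ranking polynomially many hyperpaths gives no better constant guarantee than computing one. When there is a distance criterion, or there are two different value functions, the lower bounds also hold against strategies with any fixed amount of memory.

Section 2 contains definitions and two constructions that force a strategy to lose track of its past. The classification is proved in Section 3. Section 4 treats time-dependent networks and risk measures, and Section 5 concludes.

## 2 Directed hypergraphs

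Let $\mathcal H=(\mathcal V,\mathcal E)$ be an acyclic directed hypergraph with $n$ nodes, source $s$ and target $t$. A hyperarc $e$ has a head $h(e)$ and a nonempty set $T(e)$ of tail nodes. It is an *arc* if $|T(e)|=1$. The size of $\mathcal H$ is $\kappa=\sum_e(|T(e)|+1)$, and $BS(v)$ is the set of hyperarcs with head $v$. After deleting useless nodes and hyperarcs, we may assume that $BS(v)$ is empty exactly when $v=s$.

As in routing applications, we picture a traveller moving from $t$ to $s$. At node $v$ the traveller selects a hyperarc in $BS(v)$, and chance or an adversary selects one of its tail nodes. Accordingly, $v\to T$ denotes a hyperarc with head $v$ and tail $T$, and $v\to u$ denotes an arc. In our constructions, unspecified weights are zero and arcs have multiplier 1.

### 2.1 Hyperpaths and strategies

A *predecessor function* selects $p(v)\in BS(v)$ for each $v\neq s$. The nodes and hyperarcs that the traveller can then reach form an $s$-$t$ *hyperpath*. Given weights $w(e)\ge0$, the weight of this hyperpath is $W(t)$, where

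$$W(s)=0,\qquad W(v)=w(p(v))+F(p(v)).\tag{1}$$

The *distance* and *value* functions are given, respectively, by

$$F(e)=\max_{u\in T(e)}W(u),\qquad F(e)=\sum_{u\in T(e)}a_e(u)W(u),$$

with multipliers $a_e(u)\geq 0$. A value function is a *mean* if the multipliers of each hyperarc sum to one.

**Definition 1** An *$M$-state strategy* has a set of $M$ memory states and an initial state $m_0$. A *configuration* is a pair $(v,m)$ of a node and a state. For each configuration with $v\ne s$, the strategy specifies a hyperarc $e\in BS(v)$ and, for each $u\in T(e)$, a successor configuration $(u,m')$.

Weights are defined by applying (1) to configurations, and the weight of the strategy is $W(t,m_0)$. Hyperpaths are the case $M=1$. When $M$ is unrestricted, the strategy is called *history-adaptive*.

A *route* is a sequence of configurations, each a successor of the previous one. It starts at $(t,m_0)$ unless stated otherwise. Unrolling (1) shows that the distance is the largest total weight of a route to $s$. A mean is the expected total weight when the multipliers are used as transition probabilities.

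### 2.2 The multicriteria shortest hyperpath problem

A *signature* specifies the number $d$ of criteria, which of them are distance criteria, and a partition of the remaining ones into groups. The criteria in a group are value criteria with common multipliers. The signature is *uniform* if all criteria are distance criteria or all belong to one group.

An instance consists of $\mathcal H$, weights $w_1,\dots,w_d$, multipliers for each group, and positive budgets $B=(B_1,\dots,B_d)$. All numbers are rational and written in binary. A strategy *meets* $B$ if its weights satisfy $W_j\le B_j$ for all $j$.

**Definition 2** Fix a signature and rational numbers $\alpha_1,\dots,\alpha_d\ge1$. Problem $\mathrm{MSH}(\alpha)$ is the following: given an instance in which some hyperpath meets $B$, find a hyperpath that meets $\alpha B=(\alpha_1B_1,\dots,\alpha_dB_d)$. The problem is *$M$-hard* if it is NP-hard to distinguish between these cases:

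1. Some hyperpath meets $B$.
2. No $M$-state strategy meets $\alpha B$.

An $M$-hard problem has no polynomial algorithm unless P = NP, even if the output may be an $M$-state strategy. Indeed, one could run the algorithm for its allotted time and evaluate the output. Throughout, we write

$$\sigma=\sum_{j=1}^d 1/\alpha_j .$$

The next theorem is the standard weighted-sum argument [3, 13, 14], stated for hyperpaths.

**Theorem 1** *Let the signature be uniform and $\sigma\le1$. If some history-adaptive strategy meets $B$, then a shortest hyperpath for the weights $w=\sum_j w_j/(\alpha_jB_j)$ meets $\alpha B$. It can be found with $O(d\kappa)$ arithmetic operations.*

**Proof** Put $\lambda_j=1/(\alpha_jB_j)$. The common function $F$ is monotone, positively homogeneous and subadditive in the tail weights. By induction from $s$, every strategy satisfies

$$\max_j\lambda_jW_j\le W\le\sum_j\lambda_jW_j .$$

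Process the nodes in topological order from $s$, each time choosing a hyperarc that minimizes $w(e)+F(e)$. By monotonicity and induction, the weight obtained at $v$ is at most $W(v,m)$ for every strategy and every state $m$. Hence a shortest hyperpath has $\lambda_jW_j\le W\le\sum_i\lambda_iB_i=\sigma\le 1$. ■

### 2.3 Junctions

Let $\varphi$ be a CNF formula with nonempty clauses. We construct a hypergraph through which several travellers can pass without meeting exactly when $\varphi$ is satisfiable. Each pair of travellers undergoes the familiar clause-versus-variable test, in the manner of the multi-prover system of Feige [8].

**Definition 3 (junction)** Let $P$ be a set of at least two *ports*, and list its unordered pairs as $(i_1,i'_1),\dots,(i_\ell,i'_\ell)$. The junction has a node $[i,\omega]$ for each $i\in P$ and each word $\omega$ of at most $\ell$ literals. Port $i$ is the node with the empty word. For each word $\omega$ of length $\ell$, the nodes $[i,\omega]$, $i\in P$, are identified into a single *exit*. For a word $\omega$ of length $r-1<\ell$, the hyperarcs are as follows.

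1. If $i=i_r$, node $[i,\omega]$ has one hyperarc, whose tail contains a new node for each variable $X$. This new node has arcs to $[i,\omega X]$ and $[i,\omega\bar X]$.
2. If $i=i'_r$, node $[i,\omega]$ has one hyperarc, whose tail contains a new node for each clause $C$. This new node has an arc to $[i,\omega l]$ for each literal $l\in C$.
3. Otherwise, node $[i,\omega]$ has one hyperarc, whose tail contains $[i,\omega l]$ for every literal $l$.

For fixed $|P|$, the junction has size polynomial in that of $\varphi$.

**Theorem 2** *If $\varphi$ is satisfiable, predecessors in the junction can be chosen so that no exit is reachable from two ports. If $\varphi$ is unsatisfiable, then for any strategy and any configurations at distinct ports, there is an exit that can be reached from all these configurations.*

**Proof** Given a satisfying assignment, choose the false literal at each variable node and a true literal at each clause node. Exits reachable from $i_r$ have a false literal in position $r$, and those reachable from $i'_r$ have a true one. This proves the first claim.

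Now let $\varphi$ be unsatisfiable, and let $P'$ be the set of ports under consideration. Suppose that we have routes from the given configurations to the nodes $[i,\omega]$, $i\in P'$, for a common word $\omega$ of length $r-1$. We extend all of them by a common literal.

Assume first that $i_r,i'_r\in P'$. For each variable $X$, the route of $i_r$ can be extended through the node for $X$, where the strategy appends some $l_X\in\{X,\bar X\}$. The assignment that makes every $l_X$ false falsifies some clause $C$. All literals of $C$ are therefore among the $l_X$. Extend the route of $i'_r$ through the node for $C$, where the strategy appends some $l\in C$. The route of $i_r$ can also append $l$, and so can all other routes by rule 3.

If only one of $i_r,i'_r$ is in $P'$, use any literal that its route can append. If neither is, use any literal. After $\ell$ extensions all routes are at the same exit. ■

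### 2.4 Counting hypergraphs

We next use junctions to prevent a strategy from counting. Fix $M$, a number $\nu\ge2$ of *colours*, and positive integers $b=(b_1,\dots,b_\nu)$ with sum $L$. An integer vector $x$ with $0\le x\le b$ has *level* $\sum_jx_j$ and set of *available colours* $A(x)=\{j:x_j<b_j\}$. Let $\mathbf 1_j$ be the $j$th unit vector and put $k=\nu2^\nu M$.

**Definition 4** The hypergraph $\mathcal C(\varphi,b,M)$ has ports $(x,1),\dots,(x,k)$ for each $x\ne b$. The ports of all vectors with the same level and the same set of available colours belong to one junction. The target is $\mathit{in}(0)$, and there is a *final arc* $\mathit{in}(b)\to s$. For each $x\ne b$ we add:

1. the hyperarc $\mathit{in}(x)\to\{(x,1),\dots,(x,k)\}$;
2. an arc from every exit of the junction of $x$ to $\mathit{out}(x)$;
3. the hyperarc $\mathit{out}(x)\to\{\mathit{step}(x,j):j\in A(x)\}$;
4. for each $j\in A(x)$, the hyperarc $\mathit{step}(x,j)\to\{\mathit{in}(x+\mathbf 1_j),s\}$, called a *step of colour $j$*.

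This hypergraph is acyclic, and has polynomial size for fixed $b$ and $M$. Call a route *full* if it ends with the final arc. A full route has exactly $L$ steps, and every route that has not reached $s$ extends to a full route. Hence, if steps of colour $j$ have weight 1, the distance is the largest number of such steps on a full route.

**Theorem 3** *Let $\Delta=\lceil \nu\sqrt{2^\nu ML}\,\rceil$. If $\varphi$ is satisfiable, $\mathcal C(\varphi,b,M)$ has a hyperpath in which every full route has exactly $b_j$ steps of colour $j$, for all $j$. If $\varphi$ is unsatisfiable, every $M$-state strategy has a full route with more than $L-\Delta$ steps of one colour.*

The last part of the proof adapts the labelling and potential arguments for deterministic approximate counting of Ajtai et al. [1] and Wang [23]. The difference is that here the strategy can withdraw colours from the adversary.

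**Proof** If $\varphi$ is satisfiable, use the predecessors from Theorem 2. At an exit reachable from $(x,i)$, choose the arc to $\mathit{out}(x)$. Then $x$ always records the numbers of steps taken, which proves the first claim.

Let $\varphi$ be unsatisfiable and fix an $M$-state strategy. For a configuration $c$ at $\mathit{out}(x)$, write $A(c)=A(x)$. For $0\le\ell<L$ we construct a set $Q_\ell$ of at most $2^\nu M$ reachable configurations at $\mathit{out}$-nodes of level $\ell$, with the following property.

> (∗) If $\ell<L-1$, $c\in Q_\ell$ and $j\in A(c)$, there is a route from $c$ to some $c'\in Q_{\ell+1}$ whose only step has colour $j$, and $A(c')\subseteq A(c)$.

Let $Q_0$ consist of one reachable configuration at $\mathit{out}(0)$. Given $Q_\ell$, there are at most $k$ pairs $(c,j)$ with $c\in Q_\ell$ and $j\in A(c)$. Number them. For the $i$th pair, with $c$ at $\mathit{out}(x)$, take the step of colour $j$ and continue to port $(x+\mathbf 1_j,i)$.

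These ports are distinct. By Theorem 2, all the routes entering one junction can be continued to a common exit. There they occupy at most $M$ configurations, each of which has a single successor. Let $Q_{\ell+1}$ consist of these successors. Each level has at most $2^\nu$ junctions, so $|Q_{\ell+1}|\le2^\nu M$. Passing through a junction preserves the available colours, and $A(x+\mathbf 1_j)\subseteq A(x)$. Thus (∗) holds.

Let $\delta_j(c)$ be the least number of steps of colours other than $j$ on a route to $c$. Say that $c$ *covers* a vector $y\in\{0,\dots,\Delta-1\}^\nu$ if

$$\delta_j(c)\le y_j\quad\text{for all }j\in A(c).\tag{2}$$

The member of $Q_0$ covers all $\Delta^\nu$ vectors.

Suppose that $c\in Q_\ell$ covers $y$, where $\ell<L-1$, and that at most one inequality in (2) is an equality. Let $j$ be its index, or any available colour if there is no equality. The configuration $c'$ given by (∗) satisfies $\delta_j(c')\le\delta_j(c)$ and $\delta_i(c')\le\delta_i(c)+1$ for $i\ne j$. Since $A(c')\subseteq A(c)$, it also covers $y$.

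Consequently, a vector covered by a member of $Q_\ell$ but by no member of $Q_{\ell+1}$ agrees with $\delta(c)$ in two coordinates, for some $c\in Q_\ell$. Over all levels, the number of vectors lost is at most

$$L\,2^\nu M\binom \nu2\Delta^{\nu-2}<\Delta^\nu .$$

So some $c\in Q_{L-1}$ covers a vector. Its level is less than $L$, so it has an available colour $j$, and $\delta_j(c)<\Delta$. Take a route attaining $\delta_j(c)$ and complete it with a step of colour $j$ and the final arc. ■

## 3 Approximating multicriteria shortest hyperpaths

We now show that every case not covered by Theorem 1 is hard.

### 3.1 Distance criteria

**Theorem 4** *If all criteria are distance criteria and $\sigma>1$, then $\mathrm{MSH}(\alpha)$ is $M$-hard for every fixed $M$, even with weights in $\{0,1\}$.*

**Proof** Note that $d\ge2$. Use $\mathcal C(\varphi,b,M)$ with $\nu=d$ and $b_j=\lceil Z/\alpha_j\rceil$, where $Z$ is an integer. Steps of colour $j$ have weight 1 in criterion $j$, and $B=b$.

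We have $\sigma Z\le L\le\sigma Z+d$, so $\Delta=O(\sqrt Z)$. Since $\sigma>1$, we can fix $Z$, depending only on $\alpha$ and $M$, such that

$$\alpha_jb_j\le Z+\alpha_j\le L-\Delta\quad\text{for all }j.$$

By Theorem 3, some hyperpath meets $B$ if $\varphi$ is satisfiable, and no $M$-state strategy meets $\alpha B$ otherwise. ■

### 3.2 Criteria with different weighting functions

**Theorem 5** *If the signature is not uniform, then $\mathrm{MSH}(\alpha)$ is $M$-hard for every fixed $\alpha$ and $M$, even if all value functions are means.*

**Proof** Renumber so that criterion 1 is a value criterion, and criterion 2 is a distance criterion or belongs to another group. Give all other criteria zero weights and budget 1.

Use $\mathcal C(\varphi,b,M)$ with two colours, $b_1=\lceil\alpha_2\rceil Z$ and $b_2=Z$. Fix $Z$ so large that $\Delta\le Z$. Then

$$L-\Delta\ge b_1\ge\alpha_2b_2\ge b_2 .\tag{3}$$

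If criterion 2 is a distance criterion, give it weight 1 on steps of colour 2 and set $B_2=b_2$.

For a value criterion $j\in\{1,2\}$, give the final arc weight 1. Put $\theta=n^{-n}/(\alpha_1+\alpha_2)$. In a step, the multiplier of the $\mathit{in}$-node is $1/2$ if the step has colour $j$ and $\theta/2$ otherwise. The remaining probability goes to $s$. Every other hyperarc $e$ has multipliers $1/|T(e)|$. Set $B_j=2^{-L}\theta^{L-b_j}$. All these numbers have polynomial length.

For a full route $\xi$, let $N_j(\xi)$ be its number of steps of colour $j$. Let $\mu(\xi)$ be the product of its multipliers outside the steps. For any strategy, the numbers $\mu(\xi)$ sum to one and are at least $n^{-n}$, and

$$W_j=B_j\sum_{\xi\text{ full}}\mu(\xi)\,\theta^{\,b_j-N_j(\xi)}.\tag{4}$$

If $\varphi$ is satisfiable, the hyperpath from Theorem 3 therefore meets $B$. Otherwise, every $M$-state strategy has a full route $\xi$ with $N_j(\xi)>L-\Delta$ for some $j\in\{1,2\}$. If $j$ is a distance criterion, (3) gives $W_2>\alpha_2B_2$. If $j$ is a value criterion, (3) gives $N_j(\xi)\ge b_j+1$, and (4) gives $W_j\ge B_jn^{-n}/\theta>\alpha_jB_j$. ■

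For hyperpaths, the two criteria may even measure the same cost, as in the model of [4].

**Theorem 6** *For one mean criterion and one distance criterion, $\mathrm{MSH}(\alpha)$ is 1-hard for every fixed $\alpha$, even if $w_1=w_2$ and all weights are in $\{0,1\}$.*

**Proof** Let criterion 1 be the mean. Take $k>2\alpha_2$ junctions, the $i$th with two ports $P_i$ and $P'_i$, and put $P'_{k+1}=s$. Add the hyperarc $t\to\{P_1,\dots,P_k\}$. Each exit of junction $i$ has an arc of weight 1 to $s$ and an arc to a new node $u_i$. Add the hyperarc $u_i\to\{v_i,s\}$ and an arc $v_i\to P'_{i+1}$ of weight 1. The multipliers of $v_i$ and $s$ in this hyperarc are $\theta=n^{-n}/(3\alpha_1)$ and $1-\theta$. All other hyperarcs have equal multipliers. Set $B=(2\theta,2)$.

If $\varphi$ is satisfiable, separate the ports by Theorem 2. At exits reachable from $P_i$ choose $u_i$, and at all other exits choose $s$. The total weight is 2 with probability at most $\theta$, is never larger, and is zero with probability $1-\theta$. So $B$ is met.

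If $\varphi$ is unsatisfiable, fix any predecessor function. Each junction has an exit reachable from both ports. If one of these exits chooses $s$, then $W_1\ge n^{-n}>\alpha_1B_1$. Otherwise one route visits all of $v_1,\dots,v_k$, and $W_2\ge k>\alpha_2B_2$. ■

### 3.3 Value criteria with common multipliers

Junctions guarantee a meeting only with small probability. With common multipliers we need more: almost all the probability must be forced through a single decision. We let probability escape from a main line in many small portions, and make a high escape rate hard to achieve. A small toll prevents the main flow from repeatedly using the escape lanes as shortcuts.

We use the following result of Feige et al. [9] and Arora and Safra [2]. For every fixed $\rho>0$, given a graph $G$ with $N$ vertices and an integer $1\le g\le N$, it is NP-hard to distinguish between $\iota(G)\ge g$ and $\iota(G)\le\rho g$. Here $\iota(G)$ is the size of a largest independent set. By adding a vertex adjacent to all others, we may assume that no vertex is isolated.

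**Theorem 7** *If all criteria are value criteria in one group and $\sigma>1$, then $\mathrm{MSH}(\alpha)$ is 1-hard, even for a mean function.*

**Proof** Put $\beta_j=1/(\sigma\alpha_j)$, so that $\sum_j\beta_j=1$. Fix $\varepsilon>0$, the reciprocal of an integer, so small that the budgets $B_j=\beta_j+2\varepsilon$ satisfy

$$\alpha_jB_j=1/\sigma+2\varepsilon\alpha_j<1-\varepsilon\quad\text{for all }j.\tag{5}$$

Take $\rho=\varepsilon^2/2$. Given $(G,g)$, number the edges $1,\dots,\ell$. Put $k=N/\varepsilon$, let $q$ be the largest power of $1/2$ with $kNq\le\varepsilon/4$, and put $R=\lceil1/(\varepsilon qg)\rceil$. Both $1/q$ and $R$ are polynomial in $N$.

The hypergraph consists of rounds $r=1,\dots,R$, and its target is $t_1$. Round $r$ has the following parts.

1. A *main line* with nodes $u_{r,1},\dots,u_{r,\ell}$ and $u_{r,\ell+1}=t_{r+1}$. For both endpoints $v$ of edge $i$, there are arcs $u_{r,i}\to y_{r,i,v}\to u_{r,i+1}$.
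2. For each vertex $v$, with incident edges $i_1<\dots<i_c$, a *lane*
$$x_{r,v}\to y_{r,i_1,v}\to\dots\to y_{r,i_c,v}\to o_r .$$
Every lane arc except the first carries a *toll* of weight $1/k$ in criterion 1.
3. One hyperarc with head $t_r$. Its tail contains each $x_{r,v}$ with multiplier $q$, and $u_{r,1}$ with multiplier $1-Nq$.

Finally, identify $t_{R+1}$ with a node $o_{R+1}$. Each of $o_1,\dots,o_{R+1}$ has arcs to nodes $z_1,\dots,z_d$, and the arc $z_j\to s$ has weight 1 in criterion $j$. The hypergraph is acyclic and has polynomial size.

*Suppose that $G$ has an independent set $I$ of size $g$.* At $u_{r,i}$ choose an endpoint outside $I$. At $y_{r,i,v}$ choose the lane if $v\in I$ and the main line otherwise. A traveller at $t_r$ then reaches $o_r$ exactly when sent to some $x_{r,v}$ with $v\in I$, and pays tolls in round $r$ only in that case. The total toll on any route is at most $N/k=\varepsilon$.

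Each $o_r$ with $r\le R$ is reached with probability at most $qg\le\varepsilon$. Node $o_{R+1}$ is reached with probability $(1-qg)^R\le1/(1+Rqg)\le\varepsilon$. These probabilities are positive and sum to one. Assign the nodes $o_r$ one at a time, each to some $z_j$ that has so far received probability less than $\beta_j$. In the end $z_j$ has received at most $\beta_j+\varepsilon$. Hence the hyperpath meets $B$.

*Suppose that $\iota(G)\le\rho g$.* Fix any predecessor function. From $u_{r,1}$ the traveller moves deterministically to $t_{r+1}$ or to $o_r$. Call this the *main walk* of round $r$. Let $r^*$ be the first round whose main walk ends at $o_r$, with $r^*=R+1$ if there is none. A round $r<r^*$ is *tolled* if its main walk uses a lane arc, and *free* otherwise.

In a free round the main walk visits every $u_{r,i}$. A traveller who leaves a lane thus joins the main walk and reaches $t_{r+1}$. So $x_{r,v}$ leads to $o_r$ only if all nodes $y_{r,i,v}$ choose the lane. For each edge $i$, one of its two $y$-nodes lies on the main walk and chooses the main line. The vertices $v$ for which $x_{r,v}$ leads to $o_r$ therefore form an independent set.

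It follows that $o_r$ is reached with probability at most $q\,\iota(G)$ in a free round, and at most $Nq$ in a tolled round. Moreover,

$$Rq\,\iota(G)\le\rho/\varepsilon+Nq\le3\varepsilon/4 .$$

Let $r\le r^*$ be preceded by at most $k-1$ tolled rounds. The traveller reaches $u_{r,1}$ (or $o_{R+1}$, if $r=R+1$) with probability at least

$$1-Rq\,\iota(G)-(k-1)Nq-Nq\ge1-\varepsilon .\tag{6}$$

If there are at least $k$ tolled rounds, each of the first $k$ contributes at least $(1-\varepsilon)/k$ to $W_1$. Otherwise, (6) shows that $o_{r^*}$ is reached with probability at least $1-\varepsilon$, and this node chooses a single $z_j$. In both cases some criterion has weight at least $1-\varepsilon$. By (5), no hyperpath meets $\alpha B$. ■

### 3.4 The classification

Theorems 1, 4, 5 and 7 together give the main result.

**Theorem 8** *Fix a signature and rational factors $\alpha_j\geq 1$, and assume P ≠ NP. On acyclic hypergraphs, $\mathrm{MSH}(\alpha)$ is solvable in polynomial time if and only if the signature is uniform and*

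$$\sum_{j=1}^d\frac1{\alpha_j}\le1 .$$

*Unless all criteria are value criteria in one group, the same characterization holds when the output may be an $M$-state strategy, for any fixed $M$.*

An algorithm that approximates the constrained optimum also solves $\mathrm{MSH}(\alpha)$ with the same factors. So does an algorithm that lists an approximation to every nondominated hyperpath. Hence we have the following.

**Corollary 1** *Assume P ≠ NP, and consider polynomial algorithms for a fixed uniform signature.*

1. *The minimum of $W_1$ subject to $W_2\le B_2$ cannot be approximated within any constant factor.*
2. *If $B_2$ may be exceeded by a fixed factor $1+\gamma$, where $\gamma>0$, this minimum cannot be approximated within any constant below $1+1/\gamma$.*
3. *For $d\ge 2$ criteria, the nondominated set cannot be approximated within any common constant factor below $d$.*

Pretolani, Nielsen, Andersen, and Ehrgott [20] compared time-adaptive and history-adaptive multicriteria routing. Our constructions give the exact worst-case gap between the two models, without any complexity assumption.

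**Corollary 2** *For a fixed signature and fixed $\alpha$, the following are equivalent.*

1. *In every instance where a history-adaptive strategy meets $B$, some hyperpath meets $\alpha B$.*
2. *The signature is uniform and $\sigma\le1$.*

**Proof** Statement 2 implies statement 1 by Theorem 1. For the converse, we exhibit negative instances of the reductions in which a history-adaptive strategy meets $B$.

In Theorems 4 and 5, take any unsatisfiable formula. Let the strategy remember $x$ inside each junction and leave through $\mathit{out}(x)$. All its full routes have step counts $b$, so it meets $B$.

In Theorem 7, take a complete graph with $g=N\ge1/\rho$. Let a traveller sent to $x_{r,v}$ follow the lane to its end, and let all others stay on the main line. The estimates for the positive case apply unchanged. ■

## 4 Time-dependent networks and risk measures

Call an instance *binary* if every backward star has at most two hyperarcs and every tail consists of one node or two equally likely nodes. For $M=1$, the instances of Theorems 4 and 7 can be made binary without changing the attainable weight vectors. Large backward stars, and large tails in Theorem 4, are replaced by binary trees of new nodes. In Theorem 7, the hyperarc at $t_r$ is replaced by a complete binary tree with $1/q$ leaves. One leaf has an arc to each $x_{r,v}$, and the remaining leaves have arcs to $u_{r,1}$.

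In a stochastic time-dependent network, each arc has, for each departure time, a travel time distribution and $d$ nonnegative costs. A time-adaptive strategy chooses an outgoing arc for each vertex and time, without waiting. A *two-lane road* is a network whose vertices form a line, with two parallel arcs from each vertex to the next.

**Theorem 9** *For $d$ expected costs, or for $d$ maximum costs, finding a time-adaptive strategy within fixed factors $\alpha$ of feasible budgets is NP-hard if $\sigma>1$. This holds on a two-lane road where every travel time is fixed or takes two equally likely values.*

**Proof** Take a binary instance from Theorem 7 or Theorem 4, and delete the nodes that cannot be reached from $t$. Insert chains of zero-weight arcs so that the nodes form layers, with $t$ alone in layer 0, $s$ alone in the last layer, and each hyperarc leading to the next layer. Let $Z$ be the largest size of a layer.

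Represent the $i$th node of layer $\ell$ by vertex $\ell$ of the road at time $\ell Z+i$. Assign its two hyperarcs to the two outgoing arcs, using the same hyperarc twice if there is only one. The costs are the weights of the hyperarc. A tail node with index $i'$ gives the positive travel time $Z+i'-i$. For a traveller leaving vertex 0 at time 1, no other departure times can occur. Time-adaptive strategies thus have the same cost vectors as the hyperpaths of the original instance. ■

Expected and worst-case cost are the extreme members of a larger family. A *law-invariant coherent risk measure* $\varrho$ is a real function of a random variable that depends only on its distribution, is monotone, positively homogeneous and subadditive, and satisfies $\varrho(X+c)=\varrho(X)+c$. Conditional value-at-risk is an example. Following Ruszczyński [21], we obtain a nested weighting function by setting $F(e)=\varrho(X_e)$ in (1), where $X_e$ equals $W(u)$ with probability $a_e(u)$.

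**Theorem 10** *Fix a law-invariant coherent risk measure $\varrho$, and let all $d$ criteria use its nested weighting function with common probabilities. If $\sigma\le1$, then $\mathrm{MSH}(\alpha)$ can be solved with $O(d\kappa)$ arithmetic operations and one evaluation of $\varrho$ per hyperarc. If $\sigma>1$, it is 1-hard.*

**Proof** The proof of Theorem 1 uses only monotonicity, homogeneity and subadditivity, so it gives the first claim.

Let $X$ be a fair 0/1 variable and put $\gamma=\varrho(X)$. Then $\gamma\le1$, and $2\gamma=\varrho(X)+\varrho(1-X)\ge1$. For two equally likely tail nodes with weights $x$ and $y$,

$$F(e)=\gamma\max\{x,y\}+(1-\gamma)\min\{x,y\}.$$

If $\gamma=1/2$, this is the mean, and the binary form of Theorem 7 applies.

Let $\gamma>1/2$. Choose a rational $\eta>0$ with $(1-\eta)\sigma>1$. Take a binary instance from Theorem 4 for the factors $\alpha/(1-\eta)$, and let $n$ be its number of nodes. Let $\ell$ be odd. Replace each hyperarc $v\to\{u,u'\}$ by an arc $v\to g_{0,0}$ with the same weights, followed by a new triangular grid

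$$g_{i,c}\to\{g_{i+1,c},\,g_{i+1,c+1}\},\qquad 0\le c\le i<\ell,$$

with equal probabilities. Node $g_{\ell,c}$ has an arc to $u$ if $c>\ell/2$ and to $u'$ otherwise. No new choices arise.

Consider one hyperpath and one criterion, and suppose by symmetry that $W(u)\ge W(u')$. By backward induction, $W(g_{i,c})$ is nondecreasing in $c$. Hence $W(g_{0,0})=PW(u)+(1-P)W(u')$, where $P$ is the probability that a binomial variable with parameters $\ell$ and $\gamma$ exceeds $\ell/2$. By Chebyshev's inequality, some $\ell=O(n)$ gives $P\ge1-\eta/n$.

Thus each grid returns between $1-\eta/n$ and 1 times the maximum of its two inputs. A route crosses at most $n$ grids. By induction, the new weights $W_j$ and the original distances $D_j$ of every hyperpath satisfy $(1-\eta)D_j\le W_j\le D_j$. So $D_j\le B_j$ implies $W_j\le B_j$, while $D_j>\alpha_jB_j/(1-\eta)$ implies $W_j>\alpha_jB_j$. ■

## 5 Conclusion

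Assuming P ≠ NP, we have classified the constant approximation factors achievable for shortest hyperpaths with a fixed number of value and distance criteria in acyclic hypergraphs. Every achievable guarantee is already provided by one weighted-sum computation. The same factors describe, unconditionally, the worst-case loss from replacing history-adaptive strategies by hyperpaths.

The results concern the worst case, and so are compatible with the good practical performance of ranking reported in [16, 17]. For value criteria with common multipliers, and for the risk measures of Section 4, the lower bounds are proved only for hyperpaths, that is, for $M=1$.

## References

[1] M. Ajtai, V. Braverman, T.S. Jayram, S. Silwal, A. Sun, D.P. Woodruff, and S. Zhou. The white-box adversarial data stream model. In *Proc. PODS*, 2022.

[2] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.

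[3] C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten. The power of the weighted sum scalarization for approximating multiobjective optimization problems. *Theory of Computing Systems*, 66:395–415, 2022.

[4] V. Bruyère, E. Filiot, M. Randour, and J.-F. Raskin. Meet your expectations with guarantees: Beyond worst-case synthesis in quantitative games. arXiv:1309.5439, 2013.

[5] K. Chatterjee, R. Majumdar, and T.A. Henzinger. Markov decision processes with multiple objectives. In *Proc. STACS*, 2006.

[6] J. Chen, R.D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM*, 54(4), 2007.

[7] F. Delgrange, J.-P. Katoen, T. Quatmann, and M. Randour. Simple strategies in multi-objective MDPs. In *Proc. TACAS*, 2020. arXiv:1910.11024.

[8] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

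[9] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

[10] E.A. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research*, 25(1):130–140, 2000.

[11] G. Gallo, G. Longo, S. Pallottino, and S. Nguyen. Directed hypergraphs and applications. *Discrete Applied Mathematics*, 42:177–201, 1993.

[12] J. Gan and D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.

[13] C. Glaßer, C. Reitwießner, H. Schmitz, and M. Witek. Approximability and hardness in multi-objective optimization. In *Proc. Computability in Europe*, 2010.

[14] M.V. Marathe, R. Ravi, R. Sundaram, S.S. Ravi, D.J. Rosenkrantz, and H.B. Hunt III. Bicriteria network design problems. *Journal of Algorithms*, 28(1):142–171, 1998.

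[15] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.

[16] L.R. Nielsen, K.A. Andersen, and D. Pretolani. Bicriterion shortest hyperpaths in random time-dependent networks. *IMA Journal of Management Mathematics*, 14(3):271–303, 2003.

[17] L.R. Nielsen, D. Pretolani, and K.A. Andersen. Finding the K shortest hyperpaths using reoptimization. Working Paper L-2004-04, Aarhus School of Business, 2004.

[18] C.H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. FOCS*, 2000.

[19] D. Pretolani. A directed hypergraph model for random time-dependent shortest paths. *European Journal of Operational Research*, 123:315–324, 2000.

[20] D. Pretolani, L.R. Nielsen, K.A. Andersen, and M. Ehrgott. Time-adaptive and history-adaptive multicriterion routing in stochastic, time-dependent networks. *Operations Research Letters*, 37(3):201–205, 2009.

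[21] A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125:235–261, 2010.

[22] L.N. Steimle, D.L. Kaufman, and B.T. Denton. Multi-model Markov decision processes. *IISE Transactions*, 53(10):1124–1139, 2021.

[23] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

[24] A. Warburton. Approximation of Pareto optima in multiple-objective, shortest-path problems. *Operations Research*, 35(1):70–79, 1987.
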